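# The Exact Scaling Law for Compressive Sensing Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Below the weak threshold, $\ell_1$ minimization with Gaussian measurements recovers an approximately sparse signal with an $\ell_1$ error of at most $D$ times the $\ell_1$ norm of its tail. Xu and Tang showed that, at a relative back-off $\varpi$ from the threshold, a null space parameter governing $D$ is at least $1/\sqrt{1-\varpi}$. This bounds $D$ from above, up to an unevaluated factor. We determine how the best constant $D$ itself scales. For every sampling ratio $\delta$ and every $\varpi\in(0,1)$, it lies asymptotically between $2/\varpi$ and $8/\varpi$, and both numerical constants are optimal. As the threshold is approached, $\varpi D$ converges to an explicit constant $\Lambda_1(\delta)$. Inside the critical window $\varpi=O(n^{-1/2})$, we find the limiting distribution of $\sqrt n/D$. The last two results extend to the $\ell_p$ error for all $1\le p\le2$.

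## I. Introduction

The basic task in compressive sensing is to reconstruct $x\in\mathbb R^n$ from $Ax$, where $A$ is an $m\times n$ matrix and $m<n$. The standard decoder is
$$\hat x=\arg\min\{\|z\|_1: Az=Ax\}.\tag{1}$$
For an i.i.d. Gaussian matrix with $m/n\to\delta$, this decoder has a sharp *weak threshold* $\mu_W=\mu_W(\delta)$. With high probability, a fixed $k$-sparse signal is recovered if $k/n$ tends to a limit below $\mu_W$, and is not recovered if the limit is above $\mu_W$ [1], [2].

If $x$ is only concentrated on a set $K$ of size $k$, one asks for a stability bound such as
$$\|x-\hat x\|_1\le D\,\|x_{\overline K}\|_1.\tag{2}$$
Restricted isometry arguments give bounds of this kind well below the threshold [3]. Xu and Hassibi [4] reached the threshold by computing Grassmann angles for the condition
$$\|x_K+w_K\|_1+C^{-1}\|w_{\overline K}\|_1\ge\|x_K\|_1\quad\text{for all }w\in\ker A.\tag{3}$$
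The main theorem of Xu and Tang [5], also used in [6], states that (3) holds with $C=1/\sqrt{1-\varpi}$ when $k/n=(1-\varpi)\mu_W$. For fixed $x_K$ and all tails $x_{\overline K}$, it yields (2) with
$$D=\frac{2(1+\kappa)}{1-\sqrt{1-\varpi}},\qquad \kappa=\max_{0\ne w\in\ker A}\frac{\|w_K\|_1}{\|w_{\overline K}\|_1}.$$

This does not identify the best constant in (2). The factor $\kappa$ is not evaluated, and there is no converse. Even the best $C$ in (3) would not supply one. As noted in [4, Sec. II], a null vector that violates a null space condition need not produce a large error of the actual minimizer.

In this paper we find the scaling of the best constant $D$. Theorem 1 improves the value of $C$ in [5] and proves
$$\frac{2-o(1)}{\varpi}\le D<\frac8\varpi$$
for all $\delta$ and $\varpi$. Our main result, Theorem 2, shows that
$$\varpi D\longrightarrow\Lambda_1(\delta)=\frac{4(2-\mu_W)\tau^2}{1-\delta+\tau^2}\qquad\text{when } n^{-1/2}\ll\varpi\ll1,$$
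where $\tau$ is the soft-thresholding level associated with $\mu_W$. It also gives the limit law when $\varpi$ is of order $n^{-1/2}$. For a fixed $\varpi$, we obtain two-sided bounds but not the exact limit of $D$.

Several later developments are related. The statistical dimension formula of [2] determines the best $C$ in (3) implicitly, so in Theorem 1(i) we claim only the closed form. Exact mean squared errors are computed in [7], [8] for signals and noise that are independent of $A$, whereas (2) must hold for all tails at once. Chen et al. [9] prove a null space inequality implying (2) up to the Gaussian threshold for many structured matrices, with an unspecified constant. To our knowledge, neither the leading constant of $D$ nor its critical law was known.

Our tools come from earlier work. Gordon's inequality [10] was applied to sparse recovery in [11], [12], and was used to locate near-optimizers in [13], [14]. Gaussian fluctuations of conic intrinsic volumes are due to Goldstein, Nourdin and Peccati [15]. The main new step is a tail that cancels the largest entries of an extremal null vector. We show that it forces the minimizer to make the largest error that the triangle inequality allows.

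Sections II and III give the definitions and the model. Section IV treats an arbitrary back-off, and Section V proves the exact law. Section VI gives an application beyond the weak threshold.

## II. Basic Definitions

We write $x_K$ for the restriction of $x$ to $K$, extended by zero where needed, and $\overline K$ for the complement of $K$. We put $t_\pm=\max(\pm t,0)$. "With high probability" means with probability tending to one as $n\to\infty$. The symbols $o_P$ and $O_P$ have their usual meanings, $\Rightarrow$ denotes convergence in law, and $X\succeq Y$ means that $X$ stochastically dominates $Y$.

The letter $Z$ denotes a standard normal variable. For $t\ge0$, let
$$e(t)=\mathbb E(|Z|-t)_+,\qquad q(t)=\mathbb E(|Z|-t)_+^2,\qquad \bar q(t)=1-q(t).$$
Then $\mathbb E|Z-t|=t+e(t)$ and $\bar q'=2e$. In particular, $\bar q$ is increasing and strictly concave, with $\bar q(0)=0$.

## III. Signal Model and Problem Description

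The matrix $A$ has i.i.d. standard normal entries, and $m=\delta n+O(1)$ for a fixed $\delta\in(0,1)$. Almost surely, (1) has a unique solution for every $x$, with at most $m$ nonzero entries. Indeed, by general position a dual solution has at most $m$ tight constraints, and the corresponding columns are linearly independent.

As in [5], the set $K$ and the vector $x_K$ are fixed, and the tail is arbitrary. We assume that $x_K$ has no zero entries, and write $s$ for its sign vector. For $1\le p\le2$, the *optimal stability constant* is
$$D_p=\sup_{x_{\overline K}\ne0}\frac{n^{1-1/p}\,\|x-\hat x\|_p}{\|x_{\overline K}\|_1}.$$
It may be infinite, in which case $1/D_p=0$. The best constant in (2) is $D_1$.

Define
$$F(w)=\langle s,w_K\rangle+\|w_{\overline K}\|_1,\qquad \mathbb S=\{w:\|w\|_2^2=m\},\qquad \mathcal N=\mathbb S\cap\ker A.$$
The triangle inequality gives $\|x+w\|_1-\|x\|_1\ge F(w)-2\|x_{\overline K}\|_1$. Since $\|\hat x\|_1\le\|x\|_1$, we have the familiar bound
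$$F(\hat x-x)\le2\|x_{\overline K}\|_1.\tag{4}$$

The weak threshold is characterized by [2], [12]
$$1-\delta=\max_{t\ge0}\{(1-\mu_W)\bar q(t)-\mu_Wt^2\}.\tag{5}$$
Let $\tau>0$ be the maximizer. Then
$$(1-\mu_W)e(\tau)=\mu_W\tau,\qquad H:=\tau^2+\bar q(\tau)=\frac{1-\delta+\tau^2}{1-\mu_W}.\tag{6}$$

## IV. The Scaling Law at an Arbitrary Back-off

We first recall Gordon's comparison inequality. Throughout, $g\in\mathbb R^n$, $h\in\mathbb R^m$ and $\zeta\in\mathbb R$ are standard Gaussian, independent of each other and of $A$.

**Lemma 1** ([10]; see also [13]). *For a nonempty compact set $\mathcal T\subseteq\mathbb S$ and a continuous function $\psi$,*
$$\min_{w\in\mathcal T}\{\|Aw\|_2+\psi(w)\}+\sqrt m\,\zeta\ \succeq\ \sqrt m\,\|h\|_2-\max_{w\in\mathcal T}\{\langle g,w\rangle-\psi(w)\}.$$

No convexity is required. The case $\psi=0$ gives the *escape criterion*: if $\max_{\mathcal T}\langle g,w\rangle\le m-\eta n$ with high probability for a fixed $\eta>0$, then $\mathcal N\cap\mathcal T=\emptyset$ with high probability.

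**Theorem 1.** *Fix $\varpi\in(0,1)$, put $r=\sqrt{1-\varpi}$, and let $k/n\to\mu=(1-\varpi)\mu_W$. For every $\epsilon>0$, the following hold with high probability.*

*(i) Condition (3) is satisfied with*
$$C=\frac1{\sqrt{1-\varpi}}\Big(1+\frac{\varpi\mu_W}{1-\mu_W}\Big).$$

*(ii) The optimal stability constant satisfies*
$$\frac{2-\epsilon}{\varpi}\ \le\ D_1\ \le\ \frac{2(1+r-r\mu_W)}{(1-r)(1+r\mu_W)}\ <\ \frac8\varpi.\tag{7}$$

*Proof.* **Upper bounds.** For $a\ge0$ and $0\le b<1$, let
$$G(w)=F(w)-a\|w_K\|_1-b\|w_{\overline K}\|_1.$$
Put $t=\tau/(r(1+a))$ and $y=(1-b)t$. If $w\in\mathbb S$ and $G(w)\le0$, then
$$\langle g,w\rangle\le\langle g,w\rangle-tG(w)\le\sum_{i\in K}(|g_i-ts_i|+ta)|w_i|+\sum_{i\in\overline K}(|g_i|-y)_+|w_i|.$$
By Cauchy–Schwarz and the law of large numbers, the right side is at most $\sqrt{mn(\Psi+o_P(1))}$, where
$$\Psi=\mu\big(1+t^2(1+a)^2+ta\,\bar q'(t)\big)+(1-\mu)q(y).$$
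So if $\Psi<\delta$, the escape criterion gives $G>0$ on $\mathcal N$ with high probability.

We have $\mu t^2(1+a)^2=\mu_W\tau^2$. Concavity gives $\bar q'(t)\le\bar q(y)/y$. Hence
$$1-\Psi\ge L\,\bar q(y)-\mu_W\tau^2,\qquad L=1-\mu-\frac{\mu a}{1-b}.$$
Suppose that
$$(1-\mu)(1-b)-\mu a=(1+a)\,r(1-\mu_W)\quad\text{and}\quad L>1-\mu_W.\tag{8}$$
Then $Ly=(1-\mu_W)\tau$ and $y<\tau$. Strict concavity gives $L\bar q(y)>(1-\mu_W)\bar q(\tau)$, and so $\Psi<\delta$ by (5).

For (i), note that $C=(1-\mu)/(r(1-\mu_W))$. Thus (8) holds with $a=0$ and $b=1-1/C$. The inequality $G>0$ on $\mathcal N$ implies (3), because $\|x_K+w_K\|_1\ge\|x_K\|_1+\langle s,w_K\rangle$.

For (ii), take
$$a=b=\theta:=\frac{1-\mu-r(1-\mu_W)}{1+r(1-\mu_W)}=\frac{(1-r)(1+r\mu_W)}{1+r-r\mu_W}.$$
The equality in (8) holds by construction. Also $\theta<(1-r)(1+r)=\varpi$, so $L=1-\mu/(1-\theta)>1-\mu_W$. Therefore $F(w)\ge\theta\|w\|_1$ on $\ker A$, and (4) gives
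$$D_1\le\frac2\theta<\frac{2(1+r)}{1-r}=\frac{2(1+r)^2}{\varpi}<\frac8\varpi.$$

**Lower bound.** We build the tail from a nearly balanced null vector. In [4, Sec. II], a balanced vector is obtained by rescaling columns of the matrix. Here the matrix is given, so we enlarge the support until recovery first fails.

By symmetry, assume that $K=\{1,\dots,k\}$ and that all signs are positive. Call $z$ *optimal* if $\hat z=z$. If $z$ is optimal, then so is every $z'$ whose nonzero entries lie in the support of $z$ and have the same signs, because the same dual certificate applies.

Let $\mathbf 1_i$ be the indicator vector of $\{1,\dots,i\}$, and let $\ell$ be the first index for which $\mathbf 1_\ell$ is not optimal. The weak threshold theorem gives $\ell/n\to\mu_W$ in probability. We may therefore assume that $\ell>k+1$.

Let $z$ be $\mathbf 1_{\ell-1}$ with its $\ell$-th entry changed to $\gamma>0$. By uniqueness and compactness, $\hat z\to\mathbf 1_{\ell-1}$ as $\gamma\to0$. Choose the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ for which $\hat z_i>0$ for all $i<\ell$, and put $v=\hat z-z$. Since $\hat z$ is optimal and $\mathbf 1_\ell$ is not, we have $\hat z_\ell\le0$. In particular, $\gamma\le|v_\ell|$.

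Define $u_i=(v_i)_-$ for $k<i<\ell$, $u_\ell=\gamma$, and $u_i=0$ otherwise. Take $x=x_K+\alpha u$ with $\alpha>0$ small. The vector $x+\alpha v$ is nonnegative on $\{1,\dots,\ell-1\}$ and equals $\alpha\hat z$ elsewhere. It is therefore optimal, so it equals $\hat x$. This gives
$$D_1\ge\frac{\|v\|_1}{\sum_{k<i<\ell}(v_i)_-+|v_\ell|}.\tag{9}$$

Three facts control the denominator.

1. Optimality of $\mathbf 1_{\ell-1}$ gives $\sum_{i<\ell}v_i+\sum_{i\ge\ell}|v_i|\ge0$. Equivalently, $\sum_{i<\ell}(v_i)_-\le\|v\|_1/2$.
2. Given $\ell$, the law of $v$ is invariant under permutations of its first $\ell-1$ entries. Indeed, the event $\{\ell=i\}$ says that $\mathbf 1_{i-1}$ is optimal and $\mathbf 1_i$ is not. This event and the choice of $\gamma$ are unchanged when the first $i-1$ columns are permuted.
3. With high probability $\|v\|_2\le n^{-1/4}\|v\|_1$. To see this, apply the escape criterion to $\{w\in\mathbb S:\|w\|_1\le n^{3/4}\}$, on which $\langle g,w\rangle\le n^{3/4}\|g\|_\infty=o_P(n)$.

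Condition on $\ell$, and on $v$ up to the permutations in the second fact. The sum in (9) is then the sum of a sample drawn without replacement. Its mean is at most $\frac{\ell-1-k}{2(\ell-1)}\|v\|_1$, and its variance is at most $\|v\|_2^2$. By Chebyshev's inequality and the third fact, the denominator in (9) is at most $(\varpi/2+o_P(1))\|v\|_1$. ∎

As $\delta\to1$ we have $\mu_W\to1$. In this limit, the ratio of our $C$ to that of [5] is unbounded. Also, the upper bound in (7) tends to $2/\varpi$ for every $\varpi$, so the constant $2$ is optimal.

## V. The Exact Scaling Law near the Weak Threshold

For $1\le p\le2$, define
$$c_p=\big(\mu_W\,\mathbb E|Z-\tau|^p+(1-\mu_W)\,\mathbb E(|Z|-\tau)_+^p\big)^{1/p},$$
$$\Lambda_p=\frac{4\tau c_p}{\mu_WH},\qquad \sigma^2=\frac{(1-\mu_W)\,q(\tau)}{\mu_W^2H}.$$
By (5) and (6), $c_1=\mu_W\tau(2-\mu_W)/(1-\mu_W)$ and $c_2=\sqrt\delta$. Hence
$$\Lambda_1=\frac{4(2-\mu_W)\tau^2}{1-\delta+\tau^2},\qquad \Lambda_2=\frac{4(1-\mu_W)\tau\sqrt\delta}{\mu_W(1-\delta+\tau^2)}.$$
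We can now state the main result.

**Theorem 2 (Exact Scaling Law).** *Let $1\le p\le2$ and $k=(1-\varpi_n)\mu_Wn$, where $\varpi_n\to0$. The nonzero amplitudes in $x_K$ may depend on $n$ in any way.*

*(a) If $\sqrt n\,\varpi_n\to+\infty$, then $\varpi_nD_p\to\Lambda_p$ in probability.*

*(b) If $\sqrt n\,\varpi_n\to\lambda\in\mathbb R$, then*
$$\frac{\Lambda_p\sqrt n}{D_p}\ \Rightarrow\ (\lambda+\sigma Z)_+.$$

For example, $\delta=1/2$ gives $\mu_W\approx0.193$, $\tau\approx0.877$, $\Lambda_1\approx4.38$ and $\sigma\approx1.65$.

As $\delta\to0$ we have $\mu_W\to0$ and $\tau\to\infty$, so $\Lambda_1\to8$. It follows that the constant $8$ in (7) is optimal. A smaller constant valid for all fixed $\delta$ and $\varpi$ would remain valid along a sufficiently slow sequence $\varpi_n\to0$, contradicting (a) for small $\delta$.

*Proof of Theorem 2.* In case (a), put $N=\varpi_nn$, $\lambda=1$ and $\beta=0$. In case (b), put $N=\sqrt n$ and $\beta=1$. In both cases
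$$N=o(n),\qquad \varpi_nn/N\to\lambda,\qquad \sqrt n/N\to\beta.$$
Let
$$\Theta=\min_{w\in\mathcal N}2\tau F(w),\qquad W=\mu_WH(\lambda+\beta\sigma Z).$$
The theorem follows from the two statements
$$\frac\Theta N\Rightarrow W,\qquad \frac{4\tau c_p\,n}{D_p}=\Theta_++o_P(N).\tag{10}$$
We first describe the null vectors that nearly minimize $F$. We then find the law of $\Theta$ and control the largest entries of these vectors. Finally we construct the tail.

### A. The shape of nearly extremal null vectors

Define $\xi\in\mathbb R^n$ by
$$\xi_i=g_i-\tau s_i\quad(i\in K),\qquad \xi_i=\operatorname{sgn}(g_i)(|g_i|-\tau)_+\quad(i\in\overline K).$$
The vector $g-\xi$ equals $\tau s$ on $K$ and has entries of modulus at most $\tau$ on $\overline K$. Therefore
$$\langle g,w\rangle\le\langle\xi,w\rangle+\tau F(w)\quad\text{for all }w.\tag{11}$$

By (5), $\mathbb E\|\xi\|_2^2=\delta n-\mu_WH\varpi_nn$. Write $e=e(\tau)$ and $q=q(\tau)$. Integration by parts gives $\mathbb E(|Z|-\tau)_+^4=(3+\tau^2)q-2\tau e$. Using (5) and (6), we obtain
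$$\begin{aligned}\frac{\operatorname{Var}\|\xi\|_2^2}{n}&\to\mu_W(2+4\tau^2)+(1-\mu_W)\big((3+\tau^2)q-2\tau e-q^2\big)\\&=2\delta+(1-\mu_W)qH=2\delta+(\mu_WH\sigma)^2.\end{aligned}$$
Let $Z'$ be a standard normal variable independent of $Z$. The central limit theorem gives
$$\frac{m-\|\xi\|_2^2}{N}\Rightarrow W+\beta\sqrt{2\delta}\,Z',\qquad \frac{\|h\|_2^2-\|\xi\|_2^2}{N}\Rightarrow W+2\beta\sqrt\delta\,Z'.\tag{12}$$

**Lemma 2.** *Let $\epsilon_n\to0$ be deterministic. Uniformly over all $w\in\mathcal N$ with $F(w)\le\epsilon_nn$,*
$$n^{-1/p}\|w\|_p=c_p+o_P(1),\qquad n^{-1}\|w_{\overline K}\|_1=\mu_W\tau+o_P(1).$$

*Proof.* Let $f$ be either of the two functions of $w$, and let $f_*$ be its claimed limit. The function $f$ is $n^{-1/2}$-Lipschitz in the Euclidean norm. By the law of large numbers and (6), $f(\xi)\to f_*$ in probability. For $\eta>0$, let
$$\mathcal T=\{w\in\mathbb S: F(w)\le\epsilon_nn,\ |f(w)-f_*|\ge\eta\}.$$
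With high probability, every $w\in\mathcal T$ satisfies $\|w-\xi\|_2\ge\eta\sqrt n/2$. Then (11) and (12) give
$$2\langle g,w\rangle\le m+\|\xi\|_2^2-\|w-\xi\|_2^2+2\tau\epsilon_nn\le2m-\eta^2n/4+o_P(n).$$
The escape criterion shows that $\mathcal N\cap\mathcal T=\emptyset$ with high probability. ∎

### B. The law of $\Theta$ and the largest entries

We need two facts from conic integral geometry.

**Lemma 3** ([2, Sec. 5], [16]). *Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone that is not a subspace, and let $\Pi_{\mathcal C}$ be the Euclidean projection onto it. Let $V\in\{0,\dots,n\}$ be distributed according to the intrinsic volumes of $\mathcal C$. Then*
$$\mathbb P(\mathcal C\cap\ker A\ne\{0\})\ge\mathbb P(V>m).$$
*Moreover, $\|\Pi_{\mathcal C}g\|_2^2$ has the law of $\chi^2_V$, a variable that given $V$ is chi-squared with $V$ degrees of freedom.*

Fix $\rho>0$, and put
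$$T=\sqrt{2\log(n/N)},\qquad j=\Big\lceil\frac{\rho N}{2\tau T}\Big\rceil.$$
Then $T\to\infty$, $j\to\infty$ and $j=o(N)$. Let $M(w)$ be the sum of the $j$ largest values of $|w_i|$ with $i\in\overline K$. We claim that
$$2\tau M(\xi)=\rho N+o_P(N).\tag{13}$$
For the upper bound, $M(\xi)\le jT+\sum_i(|g_i|-T)_+$. The last sum has mean at most $ne^{-T^2/2}/T^2=o(N)$.

For the lower bound, fix $\eta\in(0,1)$. The number of $i\in\overline K$ with $|g_i|>(1-\eta)T$ is binomial. Its mean is at least a constant times $(N/T)(n/N)^{2\eta-\eta^2}$, and the ratio of this quantity to $j$ tends to infinity. Thus $M(\xi)\ge j((1-\eta)T-\tau)$ with high probability, which proves (13).

**Lemma 4.** *We have $\Theta/N\Rightarrow W$. Moreover, for each fixed $\rho>0$, uniformly over $w\in\mathcal N$ and $\nu\in\{-1,0,2\}$,*
$$2\tau\big(F(w)-\nu M(w)\big)\ge\Theta-\nu\rho N-o_P(N).\tag{14}$$

*Proof.* Let
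$$\psi(w)=\min_{\nu\in\{-1,0,2\}}\{\tau F(w)-\nu\tau M(w)+\nu\rho N/2\},\qquad \Theta'=\min_{w\in\mathcal N}2\psi(w).$$
Then $\Theta'\le\Theta$, and (14) says that $\Theta-\Theta'=o_P(N)$. We bound $\Theta'$ from below and $\Theta$ from above in distribution, and show that the bounds match.

*Step 1: the lower bound.* Given $w\in\mathbb S$ and $\nu$, choose a set $S\subseteq\overline K$ of size $j$ as follows. If $\nu\ge0$, take the positions of the largest $|w_i|$. If $\nu<0$, take those of the largest $|\xi_i|$. In both cases
$$\nu M(w)\le\nu\|w_S\|_1,\qquad \nu\|\xi_S\|_1\le\nu M(\xi).$$
By (11) and the inequality $2ab\le a^2+b^2$,
$$\begin{aligned}2\big(\langle g,w\rangle-\tau F(w)+\nu\tau M(w)\big)&\le2\sum_i\big(|\xi_i|+\nu\tau1_{\{i\in S\}}\big)|w_i|\\&\le m+\|\xi\|_2^2+2\nu\tau M(\xi)+\nu^2\tau^2j.\end{aligned}$$
Using (13) and $j=o(N)$, we get
$$2\max_{w\in\mathbb S}\{\langle g,w\rangle-\psi(w)\}\le m+\|\xi\|_2^2+o_P(N).$$
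Also $2\sqrt m\,\|h\|_2=m+\|h\|_2^2-O_P(1)$. Since $\Theta'\ge2\min_{\mathbb S}\{\|Aw\|_2+\psi(w)\}$, Lemma 1 and (12) yield
$$\frac{\Theta'+2\sqrt m\,\zeta}{N}\ \succeq\ \frac{\|h\|_2^2-\|\xi\|_2^2}{N}-o_P(1)\ \Rightarrow\ W+2\beta\sqrt\delta\,Z'.\tag{15}$$

*Step 2: the upper bound.* Fix $t\in\mathbb R$ and put $b=tN/(2\mu_W\tau^2n)$, so that $b\to0$. For large $n$, the cone
$$\mathcal C=\{w:F(w)\le b\|w_{\overline K}\|_1\}$$
is convex. Its polar consists of the vectors that, for some $u\ge0$, equal $us$ on $K$ and have entries of modulus at most $u(1-b)$ on $\overline K$. Since $\|\Pi_{\mathcal C}g\|_2$ is the distance from $g$ to the polar, we have $\|\Pi_{\mathcal C}g\|_2^2=\min_{u\ge0}Q(u)$, where
$$Q(u)=\sum_{i\in K}(g_i-us_i)^2+\sum_{i\in\overline K}\big(|g_i|-u(1-b)\big)_+^2.$$
Expanding in $b$ gives
$$Q(\tau)=\|\xi\|_2^2+2\tau b\|\xi_{\overline K}\|_1+O(nb^2)=\|\xi\|_2^2+tN+o_P(N).$$
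By (6), $F(\xi)$ has mean $O(|\varpi_n|n)$ and variance $O(n)$. Hence $Q'(\tau)=-2F(\xi)+O_P(n|b|)=O_P(N)$. The function $Q$ is $2k$-strongly convex, so
$$0\le Q(\tau)-\min Q\le\frac{Q'(\tau)^2}{4k}=o_P(N).$$
Lemma 3 and (12) now give
$$(m-\chi_V^2)/N\Rightarrow W-t+\beta\sqrt{2\delta}\,Z'.\tag{16}$$

We next remove the chi-squared fluctuation, in the spirit of [15]. Since $\chi_V^2-V=O_P(\sqrt n)$, (16) implies $V/n\to\delta$ in probability. Given $V$, the characteristic function of $(V-\chi_V^2)/N$ at a fixed point $y$ is $\exp(-y^2V/N^2+O(n/N^3))$. This tends to $\exp(-\delta\beta^2y^2)$ in probability. Dividing the characteristic functions in (16) by this factor shows that $(m-V)/N\Rightarrow W-t$. By Lemma 3,
$$\liminf\mathbb P(\mathcal C\cap\mathcal N\ne\emptyset)\ge\mathbb P(W<t).$$

Any $w\in\mathcal C\cap\mathcal N$ has $F(w)\le|b|n$, so Lemma 2 applies to it. It gives $2\tau F(w)\le2\tau b\|w_{\overline K}\|_1=tN+o_P(N)$. Applying this with values of $t$ increasing to a given one, we conclude that
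$$\liminf\mathbb P(\Theta/N<t)\ge\mathbb P(W<t)\quad\text{for every }t.\tag{17}$$

*Step 3: the bounds match.* By (15), (17) and $\Theta'\le\Theta$, the pair $(\Theta'/N,\Theta/N)$ is tight. Let $(X',X)$ be a subsequential limit in law. Then $X'\le X$ almost surely, and $W\succeq X$. Let $Y$ be an independent centered normal variable of variance $4\delta\beta^2$. Since $\zeta$ is independent of $A$, (15) gives the last relation in
$$W+Y\succeq X+Y\succeq X'+Y\succeq W+Y.$$
All these laws are therefore equal. The characteristic function of $Y$ has no zeros, so $X$, $X'$ and $W$ have the same law. Together with $X'\le X$, this forces $X'=X$ almost surely. Both claims follow. ∎

### C. The error of the minimizer

It remains to prove the second statement in (10).

*Upper bound on $D_p$.* Suppose that $\Theta>0$. By (4) and homogeneity,
$$D_p\le\max_{w\in\mathcal N}\frac{2n\cdot n^{-1/p}\|w\|_p}{F(w)}.$$
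If $F(w)\le\sqrt{nN}$, Lemma 2 bounds the ratio by $4\tau n(c_p+o_P(1))/\Theta$. Otherwise the ratio is at most $2\sqrt{n/N}=o(n/N)$, because $n^{-1/p}\|w\|_p\le1$ on $\mathbb S$. Since $\Theta=O_P(N)$, it follows that
$$4\tau c_p\,n/D_p\ge\Theta_+-o_P(N).\tag{18}$$
This inequality is trivial when $\Theta\le0$.

*Lower bound on $D_p$.* Fix $\rho,\eta>0$, and work on the event
$$\Delta:=2\rho N-\Theta\ge\eta N.\tag{19}$$
Let $v\in\mathcal N$ satisfy $2\tau F(v)=\Theta$. Applying (14) to $v$ with $\nu=-1$ and with $\nu=2$ gives
$$2\tau M(v)=\rho N+o_P(N).\tag{20}$$
Let $S\subseteq\overline K$ index the $j$ largest values of $|v_i|$ on $\overline K$. Choose $\alpha>0$ with $\alpha\|v\|_\infty<\min_{i\in K}|x_i|$, and take the tail
$$x_{\overline K}=-\alpha v_S.$$
For every $w\in\mathbb R^n$,
$$\|x+w\|_1-\|x\|_1\ge F(w)-2\|w_S\|_1\ge F(w)-2M(w).\tag{21}$$
Both inequalities are equalities at $w=\alpha v$. As $x+\alpha v$ is feasible in (1), we obtain from (20) that
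$$\frac{2\tau}\alpha\big(\|\hat x\|_1-\|x\|_1\big)\le\Theta-4\tau M(v)=-\Delta+o_P(N).\tag{22}$$
Outside an event of vanishing probability, the right side is negative. We may then write $\hat x-x=\alpha\omega w$ with $w\in\mathcal N$ and $\omega>0$.

We now show that the minimizer cannot achieve this decrease with a substantially shorter step than $\alpha v$. Combining (14) for $\nu=2$ with (21) and (22) gives
$$-\omega\big(\Delta+o_P(N)\big)\le2\tau\omega\big(F(w)-2M(w)\big)\le-\Delta+o_P(N).$$
By (19), this implies $\omega\ge1-o_P(1)$. It also implies $F(w)\le2M(w)\le2\sqrt{jm}=o(n)$, so Lemma 2 gives $n^{-1/p}\|w\|_p=c_p+o_P(1)$. Using (20) once more,
$$D_p\ge\frac{\omega\,n^{1-1/p}\|w\|_p}{M(v)}\ge(1-o_P(1))\frac{2\tau c_p\,n}{\rho N}.$$
Thus $4\tau c_pn/D_p\le2\rho N+o_P(N)$ on the event (19).

Apply this simultaneously to the finitely many values $2\rho\in\{\eta,2\eta,\dots,J\eta\}$. If $\Theta\le(J-1)\eta N$, the smallest value for which (19) holds satisfies $2\rho N\le\Theta_++2\eta N$. Since $\Theta/N$ is tight, we may let $J\to\infty$ and then $\eta\to0$. This gives
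$$4\tau c_p\,n/D_p\le\Theta_++o_P(N).$$
Together with (18) and Lemma 4, this proves (10) and the theorem. ∎

## VI. Approximate Recovery Beyond the Weak Threshold

In [5], [6], the scaling law is used to bound the error of (1) for signals slightly too dense for exact recovery. The resulting bound involves $\kappa$. Theorem 1 gives an explicit bound that is independent of $\delta$.

**Corollary 1.** *Let $0<\epsilon_0<1$ satisfy $(1+\epsilon_0)\mu_W\le1$. Let $x$ be independent of $A$, with $\lfloor(1+\epsilon_0)\mu_Wn\rfloor$ i.i.d. nonzero entries whose amplitudes have mean one and quantile function $R$. Then, with high probability,*
$$\frac{\|x-\hat x\|_1}{\|x\|_1}\le16\,R\Big(\frac{2\epsilon_0}{1+\epsilon_0}\Big).$$

*Proof.* Let $K$ index the $\lfloor(1-\epsilon_0)\mu_Wn\rfloor$ largest amplitudes, and put $\gamma=2\epsilon_0/(1+\epsilon_0)$. By the law of large numbers for trimmed sums, $\|x_{\overline K}\|_1/\|x\|_1$ tends in probability to $\int_0^\gamma R\le\gamma R(\gamma)$.

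Condition on $x$ and apply the upper bound in (7) with $\varpi=\epsilon_0$. The probability of the null space event used in its proof depends only on $n$, $m$ and $k$. The claim follows because $R(\gamma)>0$ and $8\gamma/\epsilon_0<16$. ∎

## References

[1] D. L. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," *Discrete Comput. Geom.*, vol. 35, 2006.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[3] E. Candès, J. Romberg and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[4] W. Xu and B. Hassibi, "Compressive sensing over the Grassmann manifold: a unified geometric framework," arXiv:1005.3729.

[5] W. Xu and A. Tang, "On the scaling law for compressive sensing and its applications," arXiv:1010.2236.

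[6] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, "Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm," arXiv:1111.1396.

[7] D. L. Donoho, A. Maleki and A. Montanari, "The noise-sensitivity phase transition in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] D. L. Donoho, I. Johnstone, A. Maleki and A. Montanari, "Compressed sensing over $\ell_p$-balls: minimax mean square error," arXiv:1103.1943.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[10] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

[11] M. Rudelson and R. Vershynin, "Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements," arXiv:math/0602559.

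[12] M. Stojnic, "Various thresholds for $\ell_1$-optimization in compressed sensing," arXiv:0907.3666.

[13] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," in *Proc. COLT*, 2015.

[14] L. Miolane and A. Montanari, "The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning," *Ann. Statist.*, vol. 49, 2021.

[15] L. Goldstein, I. Nourdin and G. Peccati, "Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula," *Ann. Appl. Probab.*, vol. 27, 2017.

[16] M. B. McCoy and J. A. Tropp, "From Steiner formulas for cones to concentration of intrinsic volumes," *Discrete Comput. Geom.*, vol. 51, 2014.
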